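# An ETH-Tight Exact Algorithm for the Uncapacitated Many-to-Many Pickup-and-Delivery Traveling Salesman Problem with Polygonal Neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

In the pickup-and-delivery traveling salesman problem with neighborhoods, a vehicle meets each of $n$ customers somewhere in a planar region, in an order that never leaves it short of goods. We study the cost of solving the many-to-many version exactly when the capacity is at least the total supply. For polygonal neighborhoods with $N$ vertices in total, which may overlap and need not be convex or connected, we give an algorithm whose running time is $(\log N)^{O(n)}$ times a polynomial in the input size. When $N$ is polynomial in $n$, this replaces the $n!$ of enumeration by $2^{O(n\log\log n)}$. Under the Exponential Time Hypothesis (ETH), this exponent is optimal up to a constant factor, even if all neighborhoods are convex polygons. Both results extend to the one-to-many-to-one version. If the capacity may be smaller than the total supply, ETH rules out time $2^{o(n\log n)}$ for the many-to-many version.

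**Keywords:** pickup-and-delivery, traveling salesman problem with neighborhoods, exact algorithms, Exponential Time Hypothesis, entropy.

## 1 Introduction

A pickup-and-delivery problem asks for routes that carry goods from the customers who supply them to those who need them. With one vehicle it is known as the *pickup-and-delivery traveling salesman problem* (PDTSP). Gao et al. (2023) introduced the version *with neighborhoods* (PDTSPN), in which each customer may be met anywhere in a compact planar region, and set out to solve it exactly.

Two special cases are well understood. If the neighborhoods are points, dynamic programming over subsets takes time $2^n n^{O(1)}$. If the visiting order is fixed and the neighborhoods are convex, a convex program remains. These methods do not combine directly, because the best meeting point with one customer depends on the whole order. To our knowledge, no earlier exact method for PDTSPN has a worst-case guarantee better than trying all $n!$ orders.

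We show that for polygonal neighborhoods, under the capacity assumption of Gao et al. and under ETH, the true cost lies strictly between these extremes.

### 1.1 Literature review

#### 1.1.1 PDTSP literature.

Three versions are standard: many-to-many (M-M; Hernández-Pérez and Salazar-González, 2004), one-to-many-to-one (1-M-1; Mosheiov, 1994), and one-to-one (1-1; Kalantari et al., 1985). In each, feasibility depends only on the successive sets of served customers, so the recursion of Bellman (1962) and Held and Karp (1962) applies. Gao et al. (2023) treat all three with neighborhoods. They derive geometric optimality conditions and a generalized Benders decomposition, whose cuts were corrected in a later erratum.

#### 1.1.2 TSPN literature.

The traveling salesman problem with neighborhoods (TSPN) goes back to Arkin and Hassin (1994). Computational methods use discretization (Behdani and Smith, 2014) or branch on the order (Coutinho et al., 2016). You et al. (2026) combine subset states with continuous variables, which leaves a shortest path problem in a graph of convex sets. For a fixed order, Dror et al. (2003) give a polynomial algorithm for convex polygons and prove NP-hardness for nonconvex ones. For points in the plane without pickups and deliveries, the ETH-tight bound is $2^{\Theta(\sqrt n)}$ (de Berg et al., 2018).

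### 1.2 Contributions

1. We solve PDTSPN with arbitrary polygonal neighborhoods exactly in time $(\log N)^{O(n)}$, up to a polynomial factor (Theorem 1). This covers the M-M and 1-1 versions with capacity at least the total supply, and the 1-M-1 version.

2. Under ETH, we rule out time $2^{o(n\log\log n)}$ for the M-M and 1-M-1 versions, even with convex polygons and $N=n^{1+o(1)}$ (Theorem 2). The uncapacitated 1-1 version is easier: it takes time $2^{O(n)}$ (Corollary 1).

3. We show that the capacity assumption is needed. Without it, ETH rules out time $2^{o(n\log n)}$ for the M-M version, even with convex polygons and $N=O(n^2)$ (Theorem 3).

The hard instances use overlapping polygons and rational coordinates of polynomial bit length.

Several ingredients are borrowed. Our normal form adapts the local optimality condition of Gao et al. to pickups and deliveries. Propagating intervals of unfolded paths follows Mitchell et al. (1987) and Dror et al. (2003), and Lemmas 2 and 3 are in the spirit of the "one angle, one split" rule of Chen and Han (1990). Lemma 4 combines entropy counting, as in Radhakrishnan (1997), with the union bound behind $\varepsilon$-nets (Haussler and Welzl, 1987). Storing data in the offset of a beam of shortest paths is due to Canny and Reif (1987).

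Section 2 describes the problem and its optimal tours. Section 3 presents the algorithm, and Section 4 bounds its running time. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Problem Description

### 2.1 Preliminaries

Let $I=\{1,\dots,n\}$ be the set of customers and let $p_0\in\mathbb Q^2$ be the depot. The neighborhood $U_i$ of customer $i$ is *polygonal*: a nonempty finite union of points, segments and closed polygons with rational vertices. Let $N\ge4$ be the total number of vertices and $L$ the bit length of the input. Running times count bit operations.

A *tour* is a closed polygonal curve starting at $p_0$, together with an order of the customers and nondecreasing times at which they are served. At the time assigned to $i$, the curve must be in $U_i$. It may touch a neighborhood without serving it. We seek a shortest feasible tour.

Customer $i$ has a nonzero integer quantity $q_i$, positive for a supply and negative for a demand. Write $q(S)=\sum_{i\in S}q_i$. Except in Section 5.4, we make the assumption of Gao et al.

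**Assumption 1.** We have $q(I)=0$, and the vehicle capacity is at least the total supply.

**Definition 1 (Monotone requirement).** A *monotone requirement* consists of a partition of $I$ into *early* customers $I^+$ and *late* customers $I^-$, and a family $\mathcal F$ of subsets of $I$. The family contains $\emptyset$ and $I$, is closed under adding early customers and removing late ones, and has a polynomial-time membership test. A tour is *feasible* if every initial segment of its order belongs to $\mathcal F$.

All three versions have this form.

- In the M-M version, supplies are early, and $S\in\mathcal F$ means $q(S)\ge0$.
- In the 1-1 version, supplies are early, and $S\in\mathcal F$ means that $S$ contains the supply of each of its demands.
- In the 1-M-1 version, the vehicle leaves the depot carrying the total demand. Demands are early, and $S\in\mathcal F$ means that this initial load plus $q(S)$ is within the capacity.

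### 2.2 Solution Characterization

Enclose the instance in a triangle. Triangulate it so that $p_0$ is a vertex and every neighborhood is a union of *cells*, meaning vertices, open edges and open triangles. The arrangement of the input segments gives such a triangulation with $O(N^2)$ cells. For a cell $c$, let $I(c)=\{i:c\subseteq U_i\}$.

**Lemma 1.** *An optimal tour serves a customer at every turning point. Every turning point is a vertex, or a mirror reflection in an edge that the tour meets transversally.*

*Proof.* A corner at which nobody is served can be cut. Now let the tour turn at a point of a cell $c$, with incoming and outgoing unit directions $u\ne u'$. Moving this point within $c$ preserves all services there, so $u-u'$ is orthogonal to $c$. This is impossible if $c$ is a triangle. If $c$ is an edge, it is the law of reflection, and $u$ is not parallel to $c$. ∎

A *path* is a polygonal curve from $p_0$ that turns only at vertices or by such reflections. Its *positions* are the moments at which it is at a vertex or meets an edge transversally. We number them $0,1,\dots$ and denote their cells by $c_0,c_1,\dots$.

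Neighborhoods are closed, so one that is touched strictly between two consecutive positions is touched at both. In particular, the first and last contacts of an optimal tour with each neighborhood occur at positions. An optimal tour has at most $n$ turning points, and hence at most $m_0=N^{O(1)}$ positions.

An *itinerary* of a path records, for each position $l$, the cell $c_l$ and a set $A_l\subseteq I(c_l)$ of customers served there. If $c_l$ is an edge, it also records the triangles of arrival and departure. Put $S_l=A_0\cup\dots\cup A_l$.

Divide the positions into *blocks* by cutting before each position at which an early customer is served, and after each position that is a vertex or a reflection. The positions of a block lie on a line.

**Definition 2 (Normal itinerary).** An itinerary is *normal* if the following hold.

- **(R1)** The sets $A_l$ are disjoint, $S_l\in\mathcal F$, and $I(c_l)\cap I^+\subseteq S_l$ for every $l$.
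- **(R2)** A late customer in $A_l$ is touched neither at an earlier position of the same block nor at any position of a later block.
- **(R3)** $A_l\neq\emptyset$ at every reflection.

Under (R1), serving the early members of each $A_l$ before its late members gives a feasible order.

**Proposition 1.** *The curve of every optimal tour has a normal itinerary that serves all customers.*

*Proof.* Serve each early customer at its first contact. This fixes the blocks. Serve each late customer at its first position of contact within the last block that touches it. Then (R2) holds.

Fix a position $l$, and let $t$ be the time of the last position of its block. Let $S\in\mathcal F$ be the set that the original tour has served by time $t$. Every early member of $S$ has been touched by time $t$. It therefore lies in $S_l$, since a block meets new early customers only at its first position. Every late member of $S_l$ is untouched after time $t$, so it lies in $S$.

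Thus $S_l$ arises from $S$ by adding early customers and removing late ones, which gives (R1). The new tour is feasible and optimal, so Lemma 1 gives (R3). ∎

## 3 Solution Approach

### 3.1 Nodes and States

A *stop* is a position that is a vertex or has $A_l\ne\emptyset$. A *node* is a normal itinerary that ends at a stop and is followed by at least one path. A *child* of a node extends it by one straight *leg* to the next stop.

A *word* is a sequence, possibly empty, of cells at consecutive positions along a directed line. The full sequence for a line is determined by which vertices lie to its left, on it, and to its right. Hence there are $N^{O(1)}$ words, and they can be listed in polynomial time. The word of a leg omits its starting position. Every node has at most $2^nN^{O(1)}$ children.

Unfolding the reflections between two consecutive vertex positions gives a straight segment. So a node determines its path up to its last vertex. Let $\ell_v$ be the length of this part for a node $v$.

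Suppose that $v$ ends on an edge $e$. Its paths correspond to the rays from the last vertex that meet all subsequent unfolded edges. Their endpoints form an interval $W_v\subseteq e$. The unique path ending at $x\in W_v$ has length
$$f_v(x)=\ell_v+|x-s_v|,$$
where $s_v$ is the unfolded image of the last vertex and does not lie on the line of $e$. This path and the recorded departure triangle determine an *outgoing ray* at $x$.

The *state* of a node consists of:

- its number of positions;
- its last cell, with the arrival and departure triangles if that cell is an edge;
- the set of customers served;
- the set of late customers served before its last block;
- the set of late customers touched in its last block.

There are at most $8^nN^{O(1)}$ states with at most $m_0$ positions. Whether a continuation of a node satisfies (R1)–(R3) depends on the node only through its state.

### 3.2 The Algorithm

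**Algorithm 1.** Generate all nodes that consist of position 0 alone. Then process the states in increasing order of their number of positions, up to $m_0$, considering only the nodes generated so far.

1. *The state ends at a vertex.* Discard the nodes whose path has more than $n$ turning points. Keep one shortest remaining node and generate all its children.

2. *The state ends on an edge.* Order its nodes arbitrarily. The *owner* of a point $x$ is the first node $v$ that minimizes $f_v(x)$ subject to $x\in W_v$. Let $F(x)$ be this minimum. Generate a child of $v$ exactly when it has a *certificate*. This is a segment $[x,y]$ along the outgoing ray of $v$ at a point $x$ owned by $v$, which has the word of the child's last leg and satisfies
$$F(x)+|x-y|\le F(x')+|x'-y|\quad\text{for all owned points }x'. \tag{1}$$

Return a shortest kept node that ends at $p_0$ and has served $I$.

**Proposition 2.** *Algorithm 1 returns an optimal tour.*

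*Proof.* We maintain an optimal tour with a normal itinerary, of which a growing prefix is a generated node. Proposition 1 starts the induction.

Suppose that the prefix ends at $x$. Let $v$ be the kept node of its state, or the owner of $x$ if it is an edge state. Replace the prefix by the path of $v$ to $x$. This path is no longer and serves the same set, so the new tour is optimal. If $x$ is on an edge, Lemma 1 shows that the tour continues along the outgoing ray of $v$. Because the states agree, the new itinerary is normal and has the same number of positions.

If $x$ is the last position, we are done. Otherwise let $y$ be the next stop. In a vertex state, the corresponding child is generated. In an edge state, a violation of (1) would give a shorter feasible tour, since nobody is served strictly between $x$ and $y$. So $[x,y]$ is a certificate, and the child is generated here too. ∎

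## 4 Running Time Analysis

The search branches in two ways: the paths of a node can spread in different directions, and along one direction there can be many late customers to choose from. We bound these separately.

### 4.1 Geometric Branching

Fix one certificate for each child generated from an edge state.

**Lemma 2.** *In each edge state, the edge can be partitioned into $N^{O(1)}$ intervals, called zones, with the following property. Of any two certificates that start in the same zone, the word of one is a prefix of the word of the other.*

*Proof.* We first show that certificates $[x,y]$ and $[x',y']$ with $x\ne x'$ can meet only at a common final endpoint. Suppose that they share a point $z\ne y$. Inequality (1) for $[x',y']$ gives $F(x')+|x'-z|\le F(x)+|x-z|$. The points $x',z,y$ are not collinear, so
$$F(x')+|x'-y|<F(x')+|x'-z|+|z-y|\le F(x)+|x-y|.$$
This contradicts (1). Hence $z=y$, and by symmetry $z=y'$.

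Next, suppose that two certificates have the same word $\tau$ and a third starts strictly between them. All three enter the same triangle, and the outer two reach its boundary in the same cell. The third cannot cross them, so it reaches that cell too. If all three continue, the third is again strictly between the others. By induction, its word is a prefix of $\tau$ or has $\tau$ as a prefix.

For each word, mark the leftmost and rightmost starting points of its certificates. The zones are the marked points and the open intervals into which they cut the edge. If a certificate with word $\tau$ starts in an open zone, the whole zone lies between the two marks for $\tau$, and the preceding paragraph applies. Certificates that start at the same point lie on the same ray. ∎

Call a generated node *ordinary* if it ends on an edge and the certificates of its children start in at most six zones. The other generated nodes on edges, and the kept nodes at vertices, are *special*.

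**Lemma 3.** *Each state has $N^{O(1)}$ special nodes.*

*Proof.* Consider two nodes $u,v$ of an edge state. Along the line of the edge, $P=|x-s_u|^2$ and $Q=|x-s_v|^2$ are monic quadratics in arc length with no real roots. With $\delta=\ell_v-\ell_u$, the equation $f_u=f_v$ implies $(P-Q-\delta^2)^2=4\delta^2Q$. This has at most two solutions unless $\delta=0$ and $P=Q$.

A zone in which both nodes own a point must therefore contain an endpoint of $W_u$ or $W_v$, or one of at most two isolated solutions. There are at most six such zones. Thus, for any seven zones, at most one node owns points in all of them. Lemma 2 gives the claim. ∎

### 4.2 A Counting Lemma

Rule (R2) says that the late customers met along a new block are all unserved. The next lemma shows that this restriction alone leaves only $O(\log N)$ choices per customer on average.

**Lemma 4.** *Let $\mathcal R$ be a nonempty family of subsets of $\{1,\dots,n\}$, and let $\mathcal W$ be a set of sequences of length $k$ over $\{1,\dots,n\}$. Suppose that for every proper prefix $u$ of a member of $\mathcal W$, some $R(u)\in\mathcal R$ contains no entry of $u$ and contains every entry that directly follows $u$ in a member of $\mathcal W$. Then*
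$$|\mathcal W|\le e^n(1+\ln|\mathcal R|)^k.$$

*Proof.* Choose $w\in\mathcal W$ uniformly at random. Put
$$p_t(i)=\Pr[w_t=i\mid w_1,\dots,w_{t-1}],\qquad h_t(i)=\sum_{s\le t}p_s(i),$$
and extend both additively to sets. Let $R_t=R(w_1,\dots,w_{t-1})$.

For a fixed $R\in\mathcal R$, let $Z_t(R)$ equal $e^{h_t(R)}$ if none of $w_1,\dots,w_t$ lies in $R$, and zero otherwise. Since $(1-p)e^p\le1$, this is a supermartingale, so $\mathbb E Z_t(R)\le1$. The set $R_t$ contains no earlier entry, and hence
$$\mathbb E\,e^{h_{t-1}(R_t)}\le\sum_{R\in\mathcal R}\mathbb E Z_{t-1}(R)\le|\mathcal R|.$$
Jensen's inequality now gives $\mathbb E\,h_t(R_t)\le1+\ln|\mathcal R|$.

Apply Gibbs' inequality to $p_t$ and the distribution $h_t(\cdot)/h_t(R_t)$ on $R_t$:
$$\sum_i p_t(i)\ln\frac1{p_t(i)}\le\ln h_t(R_t)+\sum_i p_t(i)\ln\frac1{h_t(i)}.$$
For each $i$ we also have
$$\sum_t p_t(i)\ln\frac1{h_t(i)}\le\int_0^{h_k(i)}\ln\frac1x\,dx\le1.$$
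Sum over $t$ and take expectations. The chain rule for entropy and Jensen's inequality yield $\ln|\mathcal W|\le k\ln(1+\ln|\mathcal R|)+n$. ∎

### 4.3 The Number of Nodes

**Lemma 5.** *At most $2^{O(n)}(\log N)^{|I^-|}$ nodes can be reached from a given ordinary node by repeatedly passing to an ordinary child.*

*Proof.* Each step serves a nonempty set $A$, and these sets are disjoint. Give each step a *header* that records:

- in which of the parent's at most six zones the certificate starts;
- whether $A$ contains an early customer;
- whether the leg ends in a reflection;
- the number $|A\cap I^-|$.

There are $2^{O(n)}$ sequences of headers. Fix one. List the late customers step by step, in increasing order within each step. We show that this list determines the nodes, and that the possible lists satisfy Lemma 4.

For a word $\tau$, let $I^-(\tau)$ be the set of late customers whose neighborhoods contain one of its cells. Let $\mathcal R$ consist of the $N^{O(1)}$ sets
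$$\{i\in I^-(\tau)\setminus I^-(\beta): i>i_0\},$$
where $\tau,\beta$ are words and $0\le i_0\le n$.

Suppose that the parent $v$ of the current step is known. Among its ordinary children that agree with the first two items of the header, let $\tau$ be the longest word of a last leg. By Lemma 2, the word of the actual leg is a prefix of $\tau$.

If $A$ contains an early customer, the word is $\tau$ itself. Indeed, by (R1), no leg continues past an unserved early customer. The same rule determines $A\cap I^+$.

Otherwise, the positions of the leg lie in a single block. Let $\beta$ be the word of the part of this block that belongs to $v$; it is empty if $v$ ends in a reflection. By (R2), the first listed member $i$ of $A$ lies in $I^-(\tau)\setminus I^-(\beta)$, and the leg ends at the first cell of $\tau$ contained in $U_i$. This candidate set contains no customer already served. Those served in the same block lie in $I^-(\beta)$. Those served in earlier blocks lie outside $I^-(\tau)$, by (R2) for the child with word $\tau$.

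In both cases the last cell $c$ of the leg is now known. So is the word $\beta'$ of the positions before it in its block. By (R2), each remaining entry for this step lies in
$$\{i\in I^-(c)\setminus I^-(\beta'):i>i_0\},$$
where $i_0$ is the preceding entry of the step, or $0$. As before, this set contains no earlier entry of the list.

Thus the list determines the child. Each entry lies in a member of $\mathcal R$ that is determined by the earlier entries and avoids them. Lemma 4 completes the proof. ∎

**Theorem 1.** *PDTSPN with polygonal neighborhoods and a monotone requirement can be solved exactly in time*
$$2^{O(n)}(\log N)^{O(|I^-|)}L^{O(1)}.$$
*In particular, under Assumption 1, the M-M, 1-M-1 and 1-1 versions can be solved in time $(\log N)^{O(n)}L^{O(1)}$.*

*Proof.* By Lemma 3, the special nodes and their children number $2^{O(n)}N^{O(1)}$. Every ordinary node descends from such a child through ordinary nodes. By Lemma 5, Algorithm 1 generates $2^{O(n)}(\log N)^{|I^-|}N^{O(1)}$ nodes in total.

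To find certificates, fix a node $v$ and a word. The points of $W_v$ whose outgoing ray begins with this word form an interval. Each node of the same state excludes a subset of this interval, by being preferred as owner or by violating (1). That subset is defined by a first-order formula of fixed size over the reals, so it has $O(1)$ components. We sort their endpoints and test whether a point remains. The number of comparisons is polynomial in $N$ and the number of nodes.

It remains to bound the cost of a comparison. A node has at most $n$ reflections, so $s_v$ and the endpoints of $W_v$ are rational with $L^{O(1)}$ bits. By the discarding rule, $\ell_v$ is a sum of $O(n)$ square roots of such rationals. By quantifier elimination (Tarski, 1951), each comparison reduces to the signs of fixed polynomials in $O(1)$ of these numbers.

After clearing denominators, each value to be tested is an algebraic integer of degree $2^{O(n)}$ whose conjugates have absolute value at most $2^{L^{O(1)}}$. If it is nonzero, its norm has absolute value at least one. So $2^{O(n)}L^{O(1)}$ bits of precision decide its sign. ∎

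**Corollary 1.** *Under Assumption 1, the 1-1 version with polygonal neighborhoods can be solved exactly in time $2^{O(n)}L^{O(1)}$.*

*Proof.* Replace (R2) by the rule that each demand is served at its first contact at or after the service of its supply. Proposition 1 still holds, because the last contact with a demand is no earlier than the first contact with its supply. Proposition 2 and Lemmas 2 and 3 are unchanged. Now no word of a leg from a given node is a proper prefix of another, and the word determines the customers served. An ordinary node therefore has at most twelve children, which replaces the bound of Lemma 5 by $2^{O(n)}$. ∎

## 5 Lower Bounds for Convex Neighborhoods

ETH asserts that, for some $\delta>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$. It implies that Subset Sum with $\nu$ integers of $O(\nu)$ bits cannot be solved in time $2^{o(\nu)}$. This follows from the sparsification lemma (Impagliazzo et al., 2001) and the textbook reduction.

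We first realize a one-dimensional problem by convex polygons. In that problem, $O(b)$ customers will select one of $b!$ numbers.

### 5.1 The Chain Problem

A *chain instance* has sites $1,\dots,M$ and customers whose nonzero integer quantities sum to zero. Customer $i$ has a set $T_i$ of allowed sites. For each $t\in T_i$ it has a function $\varphi_{it}$, the maximum of finitely many rational affine functions. Each site has a *guard*, a customer allowed only there.

A solution assigns a site $t(i)\in T_i$ to each customer so that every *load* $\sum_{t(i)\le t}q_i$ is nonnegative. It also chooses $y_1,\dots,y_M\in[-1,1]$. With $y_0=y_{M+1}=0$, its *energy* is
$$E=\sum_{t=0}^M(y_{t+1}-y_t)^2+\sum_{t=1}^M\max_{i:\,t(i)=t}\varphi_{it}(y_t).$$

**Lemma 6.** *Let a feasible chain instance have $M\ge11$ sites and minimum energy $E^*$, and let $\delta\in(0,1)$ be rational. In polynomial time one can compute a rational $\varepsilon>0$ and an M-M instance with convex polygons, satisfying Assumption 1, whose optimal length obeys*
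$$\left|\mathrm{OPT}-(2M+2)-\varepsilon^2E^*/4\right|\le\delta\varepsilon^2.$$
*It has $M+1$ additional customers, and its number of vertices is linear in the number of affine functions.*

*Proof.* Let $B\ge1$ exceed the absolute values of all the affine functions on $[-1,1]$. In this proof, the constants in $O(\cdot)$ are bounded by a fixed polynomial in $B$ and the number of customers. We take $\varepsilon$ to be $\delta$ divided by a sufficiently large polynomial of this kind.

*Construction.* Take a regular $(M+1)$-gon with side $\sqrt3$ and vertices $P_0,P_2,\dots,P_{2M}$. On each side, erect an outward isosceles triangle with legs of length 1. Call the apexes $P_1,P_3,\dots,P_{2M+1}$, and call the closed polygon $P_0P_1\cdots P_{2M+1}$ the *star*.

The sides of the star have length 1, and nonadjacent vertices are at distance at least $\sqrt3$. Every turning angle lies in $[\pi/6,\pi/3]$. The star meets the disk circumscribed about the $(M+1)$-gon only at the even vertices, where its sides make an angle of at least $\pi/12$ with the tangent.

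Let $u_j=P_j-P_{j-1}$, with cyclic indices. Give the point $P_j+d$ the coordinates
$$\hat y_j(d)=\frac{(-1)^j}{\varepsilon}\det(u_j,d),\qquad \hat z_j(d)=\frac4{\varepsilon^2}(u_j-u_{j+1})\cdot d.$$
The *patch* of a function $\varphi$ at $P_j$ is the convex polygon given by $|\hat y_j|\le1$ and $\varphi(\hat y_j)\le\hat z_j\le B$. It lies within $O(\varepsilon)$ of $P_j$.

The depot is $P_0$. Customer $i$ receives the quantity $(M+1)q_i$, and $U_i$ is the convex hull of the patches of $\varphi_{it}$ at $P_{2t}$, for $t\in T_i$. At each odd vertex we add a guard whose neighborhood is the patch of the zero function. These guards each supply 1, except the last, which demands $M$.

The vector $u_{2t}-u_{2t+1}$ points toward the center of the disk. On patches at other even vertices, $\hat z_{2t}$ is therefore positive and of order $\varepsilon^{-2}$, while $\hat y_{2t}=O(\varepsilon^{-1})$. By convexity,
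$$\hat z_{2t}\ge\max\{-B,\ \varphi_{it}(\hat y_{2t})\}\quad\text{on all of }U_i,\text{ for }t\in T_i. \tag{2}$$

The linear forms $\det(u_j+u_{j+1},d)$ and $(u_j-u_{j+1})\cdot d$ have the same kernel and a bounded ratio. Hence, if $P_j+d$ and $P_{j+1}+d'$ have coordinates $O(1)$, Taylor expansion gives
$$|u_{j+1}+d'-d|=1+u_{j+1}\cdot(d'-d)+\frac{\varepsilon^2}2\big(\hat y_{j+1}(d')-\hat y_j(d)\big)^2+O(\varepsilon^3). \tag{3}$$

*Upper bound.* Take an optimal chain solution. Serve all customers of site $t$, supplies first, at the point with coordinates $(y_t,\max_{t(i)=t}\varphi_{it}(y_t))$. Serve the guard at $P_{2t+1}$ at coordinates $((y_t+y_{t+1})/2,0)$. This tour is feasible. Summing (3) shows that its length is $2M+2+\varepsilon^2E^*/4+O(\varepsilon^3)$.

*Lower bound.* An optimal tour has length at most $2M+2+O(\varepsilon^2)$. It must therefore serve the guards in their order around the star, and each arc between consecutive guards, or between a guard and the depot, has length $1+O(\varepsilon)$. So the tour stays within $O(\sqrt\varepsilon)$ of the star.

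It follows that each customer is served within $O(\sqrt\varepsilon)$ of a vertex at which it has a patch. The visits near one vertex are consecutive, because the arcs are too short to go back. The reverse direction around the star would begin with a demand, so the direction is forward. After the visits near $P_{2t}$, the vehicle carries $M+1$ times the chain load, plus $t\le M$. The resulting assignment to sites is thus feasible.

Let $P_j+d_j$ and $P_j+d_j'$ be the first and last visits near $P_j$, and let $\lambda_j$ be the length between them. At the depot, all three quantities are zero. The length of the tour is $2M+2+\sum_j(G_j+H_j)$, where
$$G_j=\lambda_j+u_j\cdot d_j-u_{j+1}\cdot d_j',$$
$$H_j=|u_{j+1}+d_{j+1}-d_j'|-1-u_{j+1}\cdot(d_{j+1}-d_j')\ge0.$$

Consider two visits $P_j+d$ and $P_j+\tilde d$, in this order and possibly equal. We have $\lambda_j\ge u_j\cdot(d-d_j)+|\tilde d-d|+u_{j+1}\cdot(d_j'-\tilde d)$. This gives
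$$G_j\ge\frac{\varepsilon^2}8\big(\hat z_j(d)+\hat z_j(\tilde d)\big)+\Big(1-\cos\frac\pi{12}\Big)|\tilde d-d|. \tag{4}$$
By (2), every $G_j$ is at least $-O(\varepsilon^2)$. Their sum is at most $O(\varepsilon^2)$, so each is $O(\varepsilon^2)$. Then (4) places all visits near $P_j$ within $O(\varepsilon^2)$ of the guard's visit.

Let $\eta_j\in[-1,1]$ be the first coordinate of the guard's visit. By (2) and (4) with $d=\tilde d$,
$$G_{2t}\ge\frac{\varepsilon^2}4\max_{t(i)=t}\varphi_{it}(\eta_{2t})-O(\varepsilon^3),\qquad G_{2t+1}\ge0.$$
By (3), $H_{2t}+H_{2t+1}\ge\frac{\varepsilon^2}4(\eta_{2t+2}-\eta_{2t})^2-O(\varepsilon^3)$. The length is therefore at least $2M+2+\varepsilon^2E^*/4-O(\varepsilon^3)$.

Finally, round the depot and the vertices to rational points within distance $\varepsilon^3$, and take convex hulls again. This changes the optimum by $O(\varepsilon^3)$. ∎

### 5.2 Choosing Permutations at No Cost

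Fix $b\ge3$ and $k\ge1$, and let $M=4bk$. Put $c_t=1+t^2/(M+1)^2$ and substitute $y_t=c_tm_t$. Comparing coefficients gives
$$\sum_{t=0}^M(y_{t+1}-y_t)^2+\sum_{t=1}^M\kappa_tm_t^2=\sum_{t=0}^M s_t(m_{t+1}-m_t)^2, \tag{5}$$
where $s_t=c_tc_{t+1}\in[1,4]$ and $\kappa_t=2c_t/(M+1)^2$. We call the terms on the right *springs*.

For a nonempty finite set $Z\subset[0,1/4]$, let $g_Z(m)=(m-z)(z'-m)$, where $z\le m\le z'$ are consecutive points of $Z\cup\{-2,2\}$. Then $m^2+g_Z(m)$ is convex and piecewise linear. If the points of $Z$ are at least $h\le1$ apart, then
$$g_Z(m)\ge\tfrac h2\operatorname{dist}(m,Z)\qquad(|m|\le1). \tag{6}$$
A customer has *wells* $Z$ and *rebate* $\rho$ at site $t$ if
$$\varphi_{it}(c_tm)=\kappa_t\big(m^2+g_Z(m)\big)-\rho.$$
By (5), the energy is then the sum of the springs and of the *site terms* $\max(\kappa_tg_Z(m_t)-\rho)$, each maximum being over the customers assigned to the site.

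Let $K=9b(M+1)^2$ and $h_r=K^{-r}$, so that $\kappa_th_{r-1}\ge18bh_r$. Let $Z_r$ be the set of numbers $i_1h_1+\dots+i_rh_r$ with *digits* $i_l\in\{1,\dots,b\}$, and let $Z_0=\{0\}$. Distinct strings of $r$ digits give numbers at least $h_r$ apart.

Divide the sites into $k$ consecutive *gadgets*, each with two halves. The first half has sites $X_1,Y_1,\dots,X_b,Y_b$, in this order. Let $\sigma_r$ be the coefficient of the spring between $X_r$ and $Y_r$. The half has the following customers, where $1\le i,r\le b$.

| Customer | Quantity | Allowed sites | Wells | Rebate |
|---|---|---|---|---|
| guard of $X_r$ | $1$ | $X_r$ | $Z_{r-1}$ | $0$ |
| $D_i$ | $-1$ | every $X_r$ | points of $Z_{r-1}$ with no digit $i$ | $0$ |
| $F_i$ | $b+1$ | every $Y_r$ | $Z_{r-1}+ih_r$ | $\sigma_ri^2h_r^2$ |
| guard of $Y_r$ | $-(b+1)$ | $Y_r$ | $Z_r$ | $4b^2h_r^2$ |

The second half is built in the same way with its own customers, with the order of sites reversed and the quantities negated.

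A solution is *regular* if each gadget has a permutation $\pi$ of $\{1,\dots,b\}$ such that the following holds in both halves. Customer $D_{\pi_r}$ is assigned to $X_r$, where $m=\sum_{l<r}\pi_lh_l$, and customer $F_{\pi_r}$ is assigned to $Y_r$, where $m=\sum_{l\le r}\pi_lh_l$.

**Lemma 7.** *The energy is nonnegative, and it is zero exactly for the regular solutions.*

*Proof.* Regular solutions are feasible, and their rebates cancel their springs. Now take any solution. The quantities of each half sum to zero, so its load constraints are independent of the other halves. Reversing the order and negating the quantities preserves these constraints. It therefore suffices to analyze a first half.

Let $\xi_r$ and $\eta_r$ be the values of $m$ at $X_r$ and $Y_r$. Let $e_r$ be the sum of these two site terms and the spring between them. We always have $e_r\ge-4b^2h_r^2$.

Suppose that $F_i$ is assigned to $Y_r$. Let $z,z'\in Z_{r-1}$ be nearest to $\xi_r$ and to $\eta_r-ih_r$, and put $\Delta=|\xi_r-z|+|\eta_r-ih_r-z'|$. Apply (6) at both sites, and apply $x^2\ge(ih_r)^2+2ih_r(|x|-ih_r)$ to the spring. This gives
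$$e_r\ge(9bh_r-8bh_r)\Delta+2\sigma_rih_r\big(|z'-z+ih_r|-ih_r\big). \tag{7}$$
The last term vanishes if $z=z'$ and is positive otherwise. Hence $e_r\ge0$, with equality only if $\xi_r\in Z_{r-1}$ and $\eta_r=\xi_r+ih_r$. If two customers $F_i$ are assigned to $Y_r$, one of them has $\Delta\ge h_r/2$, so $e_r\ge h_r^2/2$.

The load after $Y_r$ is negative unless at least $r$ customers $F_i$ have been served. Thus the first site $Y_r$ that does not have exactly one of them, if there is such a site, has at least two. In that case
$$\sum_l e_l\ge h_r^2/2-4b^2\sum_{l>r}h_l^2>0.$$
The remaining springs are nonnegative, so the total energy is nonnegative.

Suppose that it is zero. Then each $Y_r$ has exactly one customer $F_{\pi_r}$, and all $e_r$ and all remaining springs vanish. By (7), the values of $m$ are the regular ones for $\pi$. The spring between the halves forces them to use the same permutation.

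The site term at $X_r$ must also vanish, so none of $D_{\pi_1},\dots,D_{\pi_{r-1}}$ is assigned there. Consequently $D_{\pi_1},\dots,D_{\pi_r}$ are all served by site $X_r$. The load allows at most $r$ such customers by then. Induction on $r$ assigns $D_{\pi_r}$ to $X_r$. ∎

Every feasible assignment that is not regular thus has positive minimum energy. This minimum is at least $\gamma=2^{-M^C}$ for an absolute constant $C$. To see this, note that each coordinate of a minimizer is $\pm1$, is a breakpoint, or satisfies a linear stationarity equation. The resulting system is nonsingular, and its coefficients have $O(b\log M)$ bits, so Cramer's rule bounds the bit length of the minimum. We choose $C$ so that also $\gamma\le h_b^2$.

### 5.3 Adding the Numbers

We now cut off the corner at each well by a very short line segment. This lets a small displacement travel along the whole chain.

**Lemma 8.** *Let an integer $a_j(\pi)$ be given for each $j\le k$ and each permutation $\pi$ of $\{1,\dots,b\}$. Deciding whether $\sum_j a_j(\pi^j)=0$ for some permutations $\pi^1,\dots,\pi^k$ reduces to an M-M instance with convex polygons that satisfies Assumption 1 and has $n=12bk+1$ and $N=O(nb^{b+1})$. The time taken is polynomial in $b^b$ and the size of the input.*

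*Proof.* Let $A\ge1$ bound all $|a_j(\pi)|$. Put $\beta=\gamma/(2M)$ and $\mu=\beta/(10kA)$.

Consider a regular solution $\bar y_t=c_t\bar m_t$, and put $p_t=2(\bar y_{t-1}-2\bar y_t+\bar y_{t+1})$. If site $t$ serves $D_i$ or $F_i$, differentiating (5) gives
$$c_tp_t=2\kappa_t\bar m_t\pm2\sigma_rih_r, \tag{8}$$
with the plus sign at $X_r$ and the minus sign at $Y_r$. So $p_t$ depends only on the site, the customer and the well.

For each well of each $D_i$ and $F_i$, take the line with slope (8) through the corresponding vertex of the graph of $\varphi_{it}$. The one-sided derivatives of $\kappa_tg_Z$ at the well have absolute value at least $18bh_r$, whereas $2\sigma_rih_r\le8bh_r$. The line therefore supports the graph, and at every other well it lies at least $h_b^2$ below it.

Raise each line by $\beta$. At the two middle sites of gadget $j$, modify it further if the digits of its well form a permutation $\pi$. With $\alpha=\mu a_j(\pi)$ and $w=y-\bar y_t$, add $2\alpha w$ at the first of these sites and $\alpha^2-2\alpha w$ at the second. Replace each $\varphi_{it}$ by the maximum of itself and its raised lines. No function decreases, so assignments that are not regular still have energy at least $\gamma=2M\beta$.

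Take the regular assignment for $\pi^1,\dots,\pi^k$, and write $y=\bar y+w$. Let $\alpha_t=\mu a_j(\pi^j)$ if $t$ and $t+1$ are the middle sites of gadget $j$, and let $\alpha_t=0$ otherwise. Bound the maximum at each site from below by the raised line of its well. The terms $p_tw_t$ cancel, and the original energy of $\bar y$ is zero. Hence
$$E\ge M\beta+\sum_{t=0}^M(w_{t+1}-w_t-\alpha_t)^2\ge M\beta+\frac{\mu^2}{M+1}\Big(\sum_ja_j(\pi^j)\Big)^2. \tag{9}$$

If the last sum is zero, choose $w_{t+1}=w_t+\alpha_t$. Then $|w_t|\le\beta/10$. All original slopes have absolute value at most 1, and the added terms have absolute value below $\beta/2$ on $[-1,1]$. Since $h_b^2\ge2M\beta$, the chosen line attains the maximum at every site. Thus $E=M\beta$.

The minimum energy is therefore $M\beta$ if a zero sum exists, and at least $M\beta+\mu^2/(M+1)$ otherwise. Apply Lemma 6 with $\delta=\mu^2/(10(M+1))$. ∎

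**Theorem 2.** *Assume ETH. For the M-M and 1-M-1 versions under Assumption 1, with convex polygons as neighborhoods:*

*(a) no algorithm finds an optimal tour in time $2^{o(n\log\log n)}L^{O(1)}$, even when $N=n^{1+o(1)}$;*

*(b) no algorithm does so in time $2^{o(n\log n)}L^{O(1)}$ when $N$ is unrestricted.*

*Proof.* Divide a Subset Sum instance with $\nu$ integers into $k=\lceil\nu/\lfloor\log_2b!\rfloor\rceil$ groups of at most $\log_2b!$ integers. For each group $j$, map the permutations onto its subsets, and let $a_j(\pi)$ be the sum of the subset. Subtract the target from every $a_1(\pi)$. Lemma 8 now reduces the instance to PDTSPN.

For (a), take $b=\lceil\sqrt{\log\nu}\rceil$. Then $n\log\log n=\Theta(\nu)$, $N=n^{1+o(1)}$, and the reduction takes polynomial time. For (b), take $b=\lceil\sqrt\nu\rceil$. Then $n\log n=\Theta(\nu)$, and the reduction takes time $2^{o(\nu)}$. In either case, the stated algorithm would contradict ETH.

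For the 1-M-1 version, negate all quantities and set the capacity equal to the total supply. The feasible orders are exactly those of the M-M instance. ∎

### 5.4 Binding Capacity

In the *capacitated* M-M version, the load must always lie between zero and a given capacity, and each customer is still served in a single visit.

**Theorem 3.** *Under ETH, the capacitated M-M version has no exact algorithm with running time $2^{o(n\log n)}L^{O(1)}$, even for convex polygons with $N=O(n^2)$.*

*Proof.* Lemma 6 extends to chain instances whose loads must lie in $[0,Q]$, provided that the customers allowed at any one site have the same sign. Give the vehicle capacity $(M+1)Q+M$; the proof is otherwise unchanged.

Let $b=\lceil\sqrt\nu\rceil$. Divide a Subset Sum instance into $k=\Theta(\nu/\log\nu)$ groups of at most $\log_2b$ integers. As above, we must decide whether $\sum_ja_j(i_j)=0$ for some $i_1,\dots,i_k\in\{1,\dots,b\}$. Try all $2^{o(\nu)}$ possibilities for the numbers $k_i=|\{j:i_j=i\}|$.

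Use $k$ gadgets with five sites $X,Y,Y',X',V$ each, so that $M=5k$. Define $c_t$, $K$ and $h_1$ as before. For each of the four kinds $X,Y,Y',X'$, create $k_i$ customers of *type* $i$, allowed at the site of their kind in every gadget. Those of kinds $X,X'$ have the wells and rebate of $D_i$ at $X_1$. Those of kinds $Y,Y'$ have the wells and rebate of $F_i$ at $Y_1$. The guards of these sites have their former wells and rebates for $r=1$. The guard of $V$ has the single well $0$ and no rebate.

Let $R=k+1$, which exceeds $b$ for large $\nu$. Customers of type $i$ and kinds $X,Y,Y',X'$ supply, respectively,
$$1+iR^4,\qquad R+(b-i)R^4,\qquad R^2+(b-i)R^5,\qquad R^3+iR^5.$$
The first four guards supply 1 each. The guard of $V$ demands the full capacity
$$Q=5+R+R^2+R^3+bR^4+bR^5.$$

Every gadget must collect exactly $Q$. Working modulo $R^4$ shows that it serves one customer of each kind. The higher powers then force equal types at $X,Y$ and equal types at $Y',X'$. By (7), the energy is nonnegative. It is zero exactly when each gadget has a common type $i$, with $m=ih_1$ at $Y,Y'$ and $m=0$ at the other three sites.

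Raise lines as in Lemma 8, using a horizontal line for the guard of $V$ and $\alpha=\mu a_j(i)$ at $Y,Y'$. Inequality (9) and its equality case hold as before. They decide whether there is a zero sum with the chosen multiplicities. Each instance has $n=\Theta(k)$ and $N=O(k^2)$, and $n\log n=\Theta(\nu)$. ∎

## 6 Concluding Remarks

For polygonal neighborhoods with polynomially many vertices, under Assumption 1 and ETH, the M-M and 1-M-1 versions of PDTSPN have exact complexity $2^{\Theta(n\log\log n)}$, up to a polynomial factor. The saving over enumeration comes from serving each late customer in the last block that touches it. A binding capacity removes that freedom, and for convex polygons enumeration is then optimal up to the constant in the exponent.

The lower bounds rest on exponentially small differences in length, so they do not limit solutions of moderate accuracy. We have not tested Algorithm 1 computationally. Two questions remain open: whether Theorem 1 extends to curved neighborhoods such as disks, and whether pairwise disjoint convex polygons admit a single-exponential algorithm under Assumption 1.
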